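# From a Curse to a Blessing: Instance-Optimal Bandit Learning with Strategic Contributors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a platform can learn to display good content when that content comes from users who pay a cost to contribute and are rewarded with exposure. Liu and Ho (2018) showed that exploration attracts a flood of poor contributions from such users. We show that, under a suitable algorithm, the same users make learning easier than it would be if everyone contributed.

We give one algorithm, `Self_Select`, which does not know the distribution of user types. For every distribution, its regret is within a polylogarithmic factor of the regret in the best equilibrium of the best mechanism designed for that distribution with privately informed users, up to an additive term measuring the noise in the benchmark's own votes. Without strategic users, such a guarantee is impossible. We also find the exact order of the optimal regret for polynomial tails. For uniform qualities it is $\Theta(T^{1/3})$, below the classical $\Omega(\sqrt T)$ lower bound for non-strategic arms. The results allow users to choose their effort, with arbitrary private costs in a known range.

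## Introduction

A platform that hosts user generated content pays its contributors in attention. It also spends attention to find out which contributions are good, since content collects votes only while it is shown. Its learning algorithm therefore determines both what it learns and what it receives.

Liu and Ho (2018) modeled this as a bandit problem whose arms are created by strategic users arriving one at a time. They identified the *curse of exploration*: a standard algorithm shows each new arm so often that contributing pays at any quality. Their algorithm `Rand_UCB` drops most contributions at random and has small regret against the arms it keeps. They mention the stronger benchmark of all arms that could have been contributed, and they leave endogenous effort open.

This leaves a basic question. What is the best user experience that *any* mechanism can provide, and do strategic contributors make it better or worse? There is a reason to hope for better, because a user's decision to contribute reflects her knowledge of her own quality. However, exploiting a good arm awards a large prize, and that prize attracts anyone whose arm is hard to distinguish from a good one.

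In this paper, we determine the outcome of this trade-off. We define an explicit quantity $\Phi_T^*$ from the quality distribution and prove that it lower bounds the regret of every mechanism with privately informed users, up to the noise term (Theorem 5). We then give an algorithm that attains $\Phi_T^*$ up to logarithmic factors for all distributions at once (Theorem 11). It learns the upper tail of the distribution by watching who accepts its offers.

When a fraction of order $\delta^\beta$ of users can come within $\delta$ of the top quality $q^*$, the logarithms disappear. The optimal regret is $\Theta(T^\rho)$, where

$$
\rho=\frac{\beta^2}{\beta^2+\beta+1}\quad\text{if }q^*=1,\qquad
\rho=\frac{\beta^2+1}{\beta^2+\beta+2}\quad\text{if }q^*<1\text{ and }\beta>1 \tag{1}
$$

(Theorem 12). Both exponents are strictly below $\beta/(\beta+1)$, which cannot be beaten with non-strategic arms.

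## Related Work

The closest work is Liu and Ho (2018), from which we take the model and the idea of random dropping. `Rand_UCB` admits only users in a random subsample of expected size $O(\log T)$, so its regret against our benchmark is $\Omega(T/\log T)$ for uniform qualities. Ghosh and Hummel (2013) study endogenous arms whose qualities are chosen simultaneously. Hu et al. (2026) study the effort of producers who face an online learner, and Nguyen (2025) studies testing windows and cash bounties for entrants. Ghalme et al. (2021) and Zheng, Xu, and Yang (2026) bound regret against the best available arm when arrivals are not strategic.

If everyone contributes, our problem is an infinite-armed bandit. The optimal regret has order $\sqrt T$ for uniform Bernoulli arms (Berry et al. 1997; Bonald and Proutière 2013), and is $\Omega(T^{\beta/(\beta+1)})$ for polynomial tails (Wang, Audibert, and Munos 2008). Adapting to an unknown distribution is impossible in general (Zhu and Nowak 2020; de Heide et al. 2021). We borrow from this literature the practice of testing one arm at a time against a threshold.

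Screening by costly participation (Nichols and Zeckhauser 1982) and by rare audits with large stakes (Border and Sobel 1987) are classical ideas. Bates et al. (2022) design statistical tests that make participation unprofitable for bad types, and Chugg, Ghosh, and Ramdas (2026) treat sequential tests. In our setting one scarce resource, the display slot, serves as the experiment, the prize, and the source of the platform's reward.

## Setting

**User and content models.** There are $T\ge2$ rounds. In round $t$, the platform displays a set $a(t)$ of at most $K$ previously contributed arms. Each displayed arm of quality $q$ receives an independent $\texttt{Bernoulli}[q]$ vote. User $t$ then decides whether to contribute.

A user's *type* is a nonempty finite menu of pairs $(q,c)\in[0,1]\times[\underline c,\overline c]$, where $\underline c>0$. She may abstain, for utility zero. She may instead pick a pair and contribute an arm of quality $q$, for utility equal to its expected number of displays minus $c$. Singleton menus give the users of Liu and Ho, and larger menus describe effort.

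Types are i.i.d. from a distribution $\mathcal P$. A user's *ability* is the largest quality on her menu, and $q^*$ is the top of the support of abilities. The platform knows $T,K,\underline c,\overline c$ and commits to its algorithm. It observes contributions and votes, but not qualities or costs.

Our upper bounds hold whatever users know about the past, including the true qualities of existing arms, as Liu and Ho assume. Our lower bound concerns *privately informed* users, who learn about other users only through displays, votes, and messages from the platform.

**Objective of the platform.** The regret is

$$
\mathsf{Regret}=KTq^*-\mathbb E\Big[\sum_{t=1}^T\sum_{i\in a(t)}q_i\Big].
$$

This is at least the regret against the best arms that could have been contributed. Let $\mathsf{OPT}_T(\mathcal P)$ be its infimum over all mechanisms and all their Bayes–Nash equilibria with privately informed users. These mechanisms may depend on $\mathcal P$, randomize, and exchange arbitrary messages with users. They may not use money.

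Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $K,\underline c,\overline c$. The value of $C$ may change between occurrences.

**A scale for quality.** The *angle* of a quality $q$ is $\arccos\sqrt q\in[0,\pi/2]$, so smaller angles are better. Write
$$Q(y)=\cos^2(\min\{y,\pi/2\}),\qquad s(x)=\sin x\cos x.$$
Let $x^*$ be the angle of $q^*$ and let $\sigma=s(x^*)=\sqrt{q^*(1-q^*)}$. The angle of a random user's ability is $x^*+D$, and we set
$$G(d)=\Pr[D\le d],\qquad \mu(z)=\Pr[x^*+D\le z].$$

**Lemma 1.** *Let $x\in[0,\pi/2]$ and $d\ge0$.*

*(a) $Q(x)-Q(x+d)\le d(2s(x)+d)$. If $x+d\le\pi/2$, then also $Q(x)-Q(x+d)\ge d(s(x)+d)/5$.*

*(b) If $\hat y$ is the angle of the mean of $k$ votes on an arm of angle $y$, then $\Pr[\hat y\ge y+d]$ and $\Pr[\hat y\le y-d]$ are each at most $e^{-kd^2}$.*

Proofs not given in the main text appear in full in the supplementary materials.

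## A Warm-Up Setting: Non-Strategic Users

Our goal is regret within polylogarithmic factors of $\mathsf{OPT}_T+1+\sigma\sqrt T$. Here $\sigma\sqrt T$ is the standard deviation of the total of $T$ votes on an arm of quality $q^*$. It vanishes when $q^*=1$.

The corresponding goal is unattainable if users always contribute. This is a version of the known impossibility of adaptation (de Heide et al. 2021), included for comparison.

**Lemma 2.** *Let $K=1$ and suppose every user contributes her best arm. For every algorithm there is a distribution on which its regret is $\Omega(T^{1/4})\cdot(R^\circ+1+\sigma\sqrt T)$, where $R^\circ$ is the optimal regret when that distribution is known.*

*Proof.* Let $F_0$ be uniform on $\{0,1/2\}$. Obtain $F_1$ by independently upgrading each arm to quality $1$ with probability $\nu=T^{-3/4}$. Under $F_0$, trying fresh arms until one receives a positive vote gives $R^\circ=O(1)$. Under $F_1$, switching to a fresh arm after each negative vote gives $R^\circ\le1+1/\nu$.

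Suppose the algorithm shows $N$ distinct arms in expectation under $F_0$. Its regret there is at least $N/4$, which proves the claim if $N>1/(2\nu)$. Otherwise, with probability at least $1/2$, none of those arms is upgraded and the two runs coincide. The regret under $F_1$ is then at least $T/4$. □

The difficulty is that rare excellent arms can be detected only by trying many ordinary ones. Strategic users can be induced to reveal that such arms exist.

## A Self-Selection Approach

### The limits of screening

Suppose the platform wants an arm within angle $\epsilon$ of the top from among $k$ users. It must give each qualified user a chance of about $p=1/(kG(\epsilon))$ of being tried. An arm at distance $D>\epsilon$ takes about $1/D^2$ displays to reject, at regret about $1+\sigma/D$. Its owner finds it worthwhile to enter when $p/D^2$ exceeds her cost. This suggests the following quantity.

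**Definition 3.** For an integer $k\ge1$ and $\epsilon>0$, let

$$
\Phi(k,\epsilon)=k\epsilon(\sigma+\epsilon)+\frac1{G(\epsilon)}\,\mathbb E\Big[\Big(1+\frac\sigma D\Big)\mathbb 1\Big(\epsilon<D\le\frac1{\sqrt{kG(\epsilon)}}\Big)\Big].
$$

Set $\Phi(k)=\inf_{\epsilon\ge k^{-1/2}}\Phi(k,\epsilon)$ and $\Phi_T^*=\max_{k\le T}\Phi(k)$.

The upper cutoff on $D$ is the benefit of strategic entry. Note that $\Phi_T^*\ge1$. Also, the infimum may be restricted to $\epsilon\le2$, since $D\le\pi/2$.

To prove a lower bound, we first show that any rule which exposes a good arm must also expose an imitator. The proof uses the standard multiplicativity of Hellinger affinity.

**Lemma 4.** *Let $N\in\{0,\dots,n\}$ be a stopping time of an arm's votes. Let $\mathbb E$ and $\mathbb E'$ correspond to two angles that differ by at most $d$, where $d\ge n^{-1/2}$. Then $\mathbb E'N\ge\mathbb EN/(25nd^2)$.*

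**Theorem 5.** *For every $\mathcal P$ and $T$,*
$$\Phi_T^*\le C\big(\mathsf{OPT}_T(\mathcal P)+1+\sigma\sqrt T\big).$$

*Proof.* Fix a mechanism, an equilibrium with regret $R$, and $k\le T$. Let $M=\lceil100\overline c\rceil$. If $k<M$, then $\Phi(k)\le\Phi(k,2)\le5M$.

Otherwise let $n=\lfloor k/M\rfloor$. Let $\epsilon$ be the least number with $\epsilon\ge n^{-1/2}$ and $n\epsilon(\sigma+\epsilon)\ge10R$. Since $k\le2Mn$,

$$
k\epsilon(\sigma+\epsilon)\le2M(10R+1+\sigma\sqrt T). \tag{2}
$$

It remains to bound the second term of $\Phi(k,\epsilon)$. Put $\alpha=G(\epsilon)$. That term is zero if $\alpha=1$, so assume $\alpha<1$. In particular, $x^*+\epsilon<\pi/2$.

Call an arm *good* if its angle is at most $x^*+\epsilon$. By Lemma 1(a), a slot that is empty or shows any other arm loses at least $\epsilon(\sigma+\epsilon)/5$. This happens at most $n/2$ times in expectation, by the choice of $\epsilon$. Let $N_t$ count the displays of user $t$'s arm in the first $n$ rounds if that arm is good, and let $N_t=0$ otherwise. Then $\sum_{t\le n}\mathbb EN_t\ge n/2$. Only users with $D\le\epsilon$ can produce good arms, so

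$$
\sum_{t\le n}\mathbb E[N_t\mid D_t\le\epsilon]\ge\frac n{2\alpha}. \tag{3}
$$

Now give user $t$ a type $\theta$ at distance $D>\epsilon$, and consider the following deviation. She draws a fictitious type from $\mathcal P$ conditioned on distance at most $\epsilon$, and follows its equilibrium strategy, including all messages. If that strategy contributes, she contributes her own best arm.

Compare this with the run in which the fictitious type is real. Fix that type, the other users' types, and all randomness except the votes on her arm. This determines whether the fictitious type contributes a good arm. If it does, then, because users are privately informed, her number of displays in the first $n$ rounds is the same stopping time of her votes in both runs. The two angles differ by at most $D$.

By Lemma 4, the deviation earns expected exposure at least $\mathbb E[N_t\mid D_t\le\epsilon]/(25nD^2)$. It costs at most $\overline c$. Her equilibrium exposure $X_t(\theta)$ is at least her equilibrium utility, and hence at least the utility of this deviation. By (3), for almost every such $\theta$,

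$$
\sum_{t\le n}X_t(\theta)\ge\frac1{50\alpha D^2}-n\overline c.
$$

If $D\le(k\alpha)^{-1/2}$, then $n\overline c\le k/100\le1/(100\alpha D^2)$. Each display of any arm this type can produce loses at least $D(\sigma+D)/5$. Averaging over $\theta$ gives

$$
R\ge\frac1{500\alpha}\,\mathbb E\Big[\Big(1+\frac\sigma D\Big)\mathbb 1\big(\epsilon<D\le(k\alpha)^{-1/2}\big)\Big].
$$

Together with (2), this bounds $\Phi(k,\epsilon)$, and $\epsilon\ge k^{-1/2}$ as required. □

### Proposed algorithm: `Self_Select`

**Batches.** Epoch $j\ge0$ consists of rounds $2^j,\dots,2^{j+1}-1$. The last complete epoch is extended through round $T$. Let $\Lambda$ be the least power of two with $\Lambda\ge\max\{2K,12\overline c\}$.

Each of the $K$ slots in epoch $j$ is supplied by its own *batch* of $n=2^j/\Lambda$ consecutive users from epoch $j-1$. These batches are disjoint. The length $\ell$ of epoch $j$ satisfies
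$$12\overline c\,n\le\ell\le3\Lambda n.$$
Nothing is shown while $n$ is below a constant $n_0\ge64$ specified below. We describe one batch, giving its users *positions* $n,n-1,\dots,1$ in order of arrival.

**Offers.** A user may receive an *offer* $(x,p)$, consisting of a target angle and a lottery probability. A contribution made without an offer is ignored.

After the whole batch has acted, the platform draws a uniform starting position $S\in\{1,\dots,n\}$. It admits the contribution at position $S$, if there is one. It admits each contribution that arrived after position $S$ independently, with the probability $p$ in its offer. The admitted arms form a queue in order of arrival. The slot shows the first arm until it is removed, then the second, and so on until the epoch ends. If the queue runs out, the slot is empty.

**Tests.** An offer $(x,p)$ determines

$$
w=\min\Big\{2,\sqrt{50(p+1/n)/\underline c}\Big\},\qquad d_i=2^{-i}w,\qquad \kappa_i=\Big\lceil\frac{4(i+2)}{d_i^2}\Big\rceil\quad(i\ge0). \tag{4}
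$$

For each $i$ with $\kappa_i\le\ell/2$, the arm is checked after $\kappa_i$ votes. It is removed if its empirical angle exceeds $x+d_i/2$.

**The survey.** Positions above $n/2$ are reserved for estimating $\mu$. Let $r$ be the value of $w$ at $p=0$. Let $Z$ consist of $\pi/2$ and the multiples of $r$ in $[0,\pi/2)$. Put $\lambda=\lceil12\ln n\rceil$ and $b=\lceil\log_2|Z|\rceil$. Let $U$ be the largest integer with $\lambda b2^{U+1}\le n/2$. We take $n_0$ large enough that $U\ge0$.

A *query* $(z,u)$ offers $(z,0)$ to successive users. It stops and answers *yes* once $\lambda$ of them have contributed. It answers *no* if this has not happened after $\lambda2^u$ offers.

For each $u=0,\dots,U$, run bisection on $Z\cup\{-r\}$, treating $-r$ as *no* and $\pi/2$ as *yes*. At most $b$ queries find adjacent points $z_u^-<z_u^+$ answered *no* and *yes*, respectively. Define

$$
z_u=\min\{z_u^++r,\pi/2\},\qquad \hat\mu(z)=\max\{2^{-u-1}:z_u\le z\},
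$$

where an empty maximum is $0$.

**Calls.** For $m=n/4,n/8,\dots,16$, *call $m$* gives one common offer to the $m$ users at positions in $(m,2m]$. The smaller calls are backups in case the larger ones find nothing.

A *candidate* for call $m$ is a pair $(x,\epsilon)$ with $x\in\{z_0,\dots,z_U\}$, $\hat\mu(x)\ge6/m$, and $\epsilon\in\{r,2r,4r,\dots\}\cap(0,4]$. Candidates exist because $\hat\mu(z_0)=1/2$. A candidate's offer is $(x,p)$ with $p=6/(m\hat\mu(x))$. With $d_i$ as in (4), its score is

$$
V_m(x,\epsilon)=mQ(x+\epsilon)-\frac1{\hat\mu(x)}\sum_{i:\,d_i>\epsilon}(i+1)\Big(1+\frac{s(x)}{d_i}\Big)\hat\mu(x+3d_i). \tag{5}
$$

Algorithm 1: `Self_Select` (one batch)

```
run the survey on positions n, ..., n/2 + 1
for m = n/4, n/8, ..., 16 do
    choose a candidate with the largest score (5)
    give its offer to positions 2m, ..., m + 1
end for
draw S and the lotteries, and form the queue
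in the next epoch, display and test the queued arms in order
```

### Incentive properties of `Self_Select`

Imagine that every arm has an infinite sequence of votes, revealed as it is displayed. Its *lifetime* $\tau$ is the time $\kappa_i$ of its first failed check. If no check fails, we set $\tau=\ell$ and say that the arm *survives*. Write $\tau_y$ for the lifetime at angle $y$.

**Lemma 6.** *Under any offer $(x,p)$, the lifetime $\tau_y$ is stochastically nonincreasing in $y$. If $y\le x$, the arm survives with probability at least $3/4$. If $y\ge x+d_i$, then $\mathbb E\tau_y\le24(i+2)/d_i^2$.*

Call a user *capable* if the angle of her ability is at most the target in her offer.

**Theorem 7.** *A user's utility does not depend on the actions of later users. Whatever she knows or believes about earlier users, each of her optimal actions has the following properties.*

- *Without an offer, she abstains.*
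- *Under an offer $(x,p)$, she does not contribute an arm of angle greater than $x+w$.*
- *If she is capable, she contributes an arm that survives with probability at least $1/3$.*

*Proof.* The first property holds because $\underline c>0$. For a user with an offer, let $B$ be the number of rounds left when her arm would reach the slot, with $B=0$ if it would not be admitted or reached. This variable depends only on $S$, the lotteries, and the earlier arms and their votes. Her exposure at angle $y$ is therefore $X(y)=\mathbb E\min\{\tau_y,B\}$, with $B$ independent of $\tau_y$. Conditionally on any past,
$$\Pr[B>0]\le p+1/n,\qquad \Pr[B=\ell]\ge1/n.$$

If $y>x+w$, then $w<2$. Lemma 6 with $i=0$ gives $X(y)\le48(p+1/n)/w^2<\underline c$, so abstaining is better.

If her best angle is $y_0\le x$, then $X(y_0)\ge3\ell/(4n)>\overline c$, so she contributes. Let $y\ge y_0$ be the angle she chooses. Optimality and stochastic monotonicity give

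$$
\overline c\ge X(y_0)-X(y)\ge\frac{\mathbb E\tau_{y_0}-\mathbb E\tau_y}{n}.
$$

Thus $\mathbb E\tau_y\ge3\ell/4-\ell/12=2\ell/3$. An arm that does not survive has lifetime at most $\ell/2$, so the survival probability is at least $1/3$. □

In particular, best responses chosen in order of arrival form an equilibrium. No user needs to forecast future effort, which is the obstacle Liu and Ho identified for the effort sensitive model.

### Is `Self_Select` practical?

The algorithm uses no payments or reports, and each call compares only $O(\log^2 T)$ candidates. On the other hand, its constants are large. It also relies on commitment and on users valuing a small chance of a long display at its expectation. We view it as establishing what is achievable in this model.

## Performance Analysis of `Self_Select`

From now on, users take optimal actions and break ties arbitrarily.

**Accuracy of the survey.** The survey estimates the upper tail without observing a single vote. Let $\alpha_0=2^{1-U}=O(\log^2n/n)$.

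**Lemma 8.** *The survey attracts $O(\log^3n)$ contributions. With probability at least $1-1/n$, for all $z$,*

$$
\hat\mu(z)\le\mu(z)\le\max\{8\hat\mu(z+2r),\alpha_0\}. \tag{6}
$$

**Regret of a batch.** Let $L_m=mq^*-\max V_m$, with the maximum taken over candidates. The next two lemmas show that $L_m$ controls the regret of a call and that the chosen candidate competes with any suitable target.

**Lemma 9.** *Conditionally on any history through the survey for which (6) holds, the expected regret of the batch's slot is at most $C\big(\log^3n+\sum_m\min\{m,L_m\}\big)$.*

**Lemma 10.** *There is a constant $C_1\ge1$ with the following property. Suppose (6) holds, $m^{-1/2}\le\eta\le2$, and $\alpha=G(\eta)>\max\{\alpha_0,48/m\}$. Then for some $w\le\min\{2,C_1(m\alpha)^{-1/2}\}$, with $d_i=2^{-i}w$,*

$$
L_m\le Cm\eta(\sigma+\eta)+\frac C\alpha\sum_{i:\,d_i>\eta}(i+1)\Big(1+\frac\sigma{d_i}\Big)G(C_1d_i). \tag{7}
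$$

**Instance optimality.** We can now prove the main result.

**Theorem 11.** *For every $\mathcal P$ and $T$, the regret of* `Self_Select` *is at most $C\,\Phi_T^*\log^4T$. Consequently,*

$$
\mathsf{Regret}\le C\log^4T\cdot\big(\mathsf{OPT}_T(\mathcal P)+1+\sigma\sqrt T\big).
$$

*Proof.* We claim that, under (6), every call satisfies

$$
\min\{m,L_m\}\le C\,\Phi_T^*\log^2T. \tag{8}
$$

Let $\Gamma=C_2\ln^2T$ for a sufficiently large constant $C_2$, and let $k=\lfloor m/\Gamma\rfloor$. If $k=0$, then (8) follows from $\Phi_T^*\ge1$. Otherwise $m\le2\Gamma k$. Choose $\eta\in[k^{-1/2},2]$ with $\Phi(k,\eta)\le2\Phi_T^*$, and let $\alpha=G(\eta)$.

If $k\alpha\le1/4$, the upper cutoff in Definition 3 exceeds $\pi/2$. Hence $\Phi(k,\eta)\ge(1-\alpha)/\alpha\ge k$, so $m\le4\Gamma\Phi_T^*$ and (8) holds.

If $k\alpha>1/4$, then $\alpha>\Gamma/(4m)$. For large $C_2$, Lemma 10 applies and $\Gamma\ge C_1^4$. Thus $C_1d_i\le C_1^2(m\alpha)^{-1/2}\le(k\alpha)^{-1/2}$. For each $d_i>\eta$, splitting at $D=\eta$ gives

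$$
\frac1\alpha\Big(1+\frac\sigma{d_i}\Big)G(C_1d_i)
\le1+\frac\sigma\eta+\frac{C_1}\alpha\,\mathbb E\Big[\Big(1+\frac\sigma D\Big)\mathbb 1(\eta<D\le C_1d_i)\Big]
\le C_1\Phi(k,\eta).
$$

The last step uses $1+\sigma/\eta\le k\eta(\sigma+\eta)$. Only indices $i=O(\log T)$ occur in (7), and its first term is at most $C\Gamma\Phi(k,\eta)$. This proves (8).

There are $O(\log T)$ batches, each with $O(\log T)$ calls. Failure of (6) adds at most $\ell/n=O(1)$ per batch, and the initial empty epochs add $O(1)$. Lemma 9 now gives the first bound, and Theorem 5 gives the second. □

**Exact rates.** For polynomial tails, the same algorithm loses no logarithmic factor, although it knows neither $\beta$ nor $q^*$.

**Theorem 12.** *Fix $\mathcal P$ such that a user's ability is at least $q^*-\delta$ with probability $\Theta(\delta^\beta)$ as $\delta\to0$, where $\beta>0$. Suppose $q^*=1$ or $\beta>1$, and define $\rho$ by (1). Then, with constants that may depend on $\mathcal P$,* `Self_Select` *has regret $O(T^\rho)$ and*
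$$\mathsf{OPT}_T(\mathcal P)=\Theta(T^\rho).$$
*The same holds when each round's benchmark is the $K$ highest abilities among all earlier users.*

For uniform qualities, the rate $T^{1/3}$ has a simple description. The platform targets the roughly $T^{1/3}$ users within $T^{-2/3}$ of quality $1$, and admits contributions with probability about $T^{-1/3}$. Only the roughly $T^{2/3}$ users within $T^{-1/3}$ of the top find entry worthwhile. About $T^{1/3}$ arms are tested, at constant average regret each.

## Discussions

### The role of information

The assumption of private information is used only in the lower bound. It ensures that an imitator can be detected only through votes. When users also know the qualities of other users' arms, all our upper bounds in terms of $\Phi_T^*$ and $T^\rho$ remain valid. We do not claim optimality against mechanisms that elicit this additional knowledge.

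### Future directions

**Imperfect self-knowledge.** Our users know their own quality exactly. It would be useful to know how much of the gain remains when they observe a noisy signal.

**Sharper bounds.** We do not know how many of the logarithms in Theorem 11 are necessary, or whether the term $\sigma\sqrt T$ can be reduced. Because of that term, Theorem 5 does not determine the optimal rate when $q^*<1$ and $\beta\le1$.

## Conclusion

We characterized the regret achievable with privately informed contributors who choose both participation and effort, up to logarithmic factors and the noise in the benchmark. One algorithm attains this regret for every type distribution. Costly entry improves the optimal regret exponent, and it permits adaptation that is impossible when everyone contributes.

## Supplementary materials

### Proof of Lemma 1

(a) Suppose $x+d\le\pi/2$. Then $Q(x)-Q(x+d)=\sin d\,\sin(2x+d)$. The upper bound follows from $\sin(2x+d)\le2s(x)+d$. It extends to larger $d$ because $Q$ is constant beyond $\pi/2$. For the lower bound,
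$$\sin(2x+d)\ge\sin(x+d)\cos x\ge\max\{s(x),\sin d\}.$$
Since $\sin d\ge2d/\pi$, the difference is at least $2d(s(x)+d)/\pi^2\ge d(s(x)+d)/5$.

(b) If the angles of $q'$ and $q$ differ by $d$, then $\sqrt{qq'}+\sqrt{(1-q)(1-q')}=\cos d$. Jensen's inequality gives $\mathrm{KL}(q'\|q)\ge-2\ln\cos d\ge d^2$. By the Chernoff bound, the empirical mean lies at or beyond $q'$, on the side away from $q$, with probability at most $e^{-k\,\mathrm{KL}(q'\|q)}$. □

### Proof of Lemma 4

Let $h=\lceil1/d^2\rceil\le n$, and write $A=\mathbb E\min\{N,h\}$ and $A'=\mathbb E'\min\{N,h\}$. Represent the stopping time $\min\{N,h\}$ by a finite binary tree of vote sequences. Let $P(v)$ and $P'(v)$ be the probabilities of reaching a node $v$. Their sums over internal nodes are $A$ and $A'$.

Let $\phi\in[0,1]$ be the cosine of the difference between the two angles. Replacing a node by its two children multiplies its contribution to $\sum\sqrt{PP'}$ by $\phi$. Therefore

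$$
\sum_{\text{leaves}}\big(\sqrt P-\sqrt{P'}\big)^2
=2(1-\phi)\sum_{\text{internal}}\sqrt{PP'}
\le2(1-\phi)\sqrt{AA'},
$$

by Cauchy–Schwarz. Also $A=\sum_{\text{leaves}}\mathrm{depth}(v)P(v)$, and likewise for $A'$. All depths are at most $h$, so the reverse triangle inequality gives

$$
\big(\sqrt A-\sqrt{A'}\big)^2\le2h(1-\phi)\sqrt{AA'}\le3\sqrt{AA'}.
$$

Here we used $2(1-\phi)\le\min\{d^2,2\}$ and $h\le1+1/d^2$. It follows that $A\le5\sqrt{AA'}$, so $A'\ge A/25$. Finally, $\mathbb E'N\ge A'$ and $A\ge(h/n)\mathbb EN\ge\mathbb EN/(nd^2)$. □

### Proof of Lemma 6

Generate votes at all qualities from common uniform variables. A better arm then passes every check that a worse arm passes, which proves monotonicity.

If $y\le x$, Lemma 1(b) bounds the probability of failing check $i$ by $e^{-\kappa_id_i^2/4}\le e^{-(i+2)}$. These bounds sum to less than $1/4$.

Now let $y\ge x+d_i$. Let $\tau'$ be the first failure time when checks are performed for all indices, including those beyond $\ell/2$. Then $\tau_y\le2\tau'$. Passing check $i+h$, for $h\ge0$, requires an empirical angle at most $y-d_i/2$. This has probability at most $e^{-\kappa_{i+h}d_i^2/4}\le e^{-2\cdot4^h}$.

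Since $w\le2$, we have $\kappa_j\le6(j+2)/d_j^2$ for all $j$. Hence

$$
\mathbb E\tau'\le\kappa_i+\sum_{h\ge0}\kappa_{i+h+1}e^{-2\cdot4^h}
\le\frac{6(i+2)}{d_i^2}\Big(1+\sum_{h\ge0}\frac{h+3}2\,4^{h+1}e^{-2\cdot4^h}\Big)
\le\frac{12(i+2)}{d_i^2}.
$$

This proves the last claim. □

### Proof of Lemma 8

There are at most $b(U+1)$ queries, each attracting at most $\lambda$ contributions. This gives the first claim.

Condition on the past at the start of a query $(z,u)$. The next $\lambda2^u$ abilities are i.i.d. By Theorem 7, every user asked whose ability has angle at most $z$ contributes, and no user whose ability has angle greater than $z+r$ does. The multiplicative Chernoff bounds give the following.

- If $\mu(z)\ge2^{1-u}$, the answer is *no* with probability at most $e^{-\lambda/4}$.
- If $\mu(z+r)\le2^{-u-1}$, the answer is *yes* with probability at most $e^{-\lambda/6}$.

At most one case applies, both bounds are at most $n^{-2}$, and there are fewer than $n$ queries. So with probability at least $1-1/n$, for all $u$,
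$$\mu(z_u^-)<2^{1-u},\qquad \mu(z_u)\ge2^{-u-1}.$$
These inequalities hold automatically at the unqueried endpoints $-r$ and $\pi/2$. The second gives $\hat\mu\le\mu$.

If $\mu(z)>\alpha_0$, choose $u\in\{0,\dots,U\}$ with $2^{1-u}<\mu(z)\le2^{2-u}$. Then $z>z_u^-$, so $z_u\le z+2r$. Thus $\hat\mu(z+2r)\ge2^{-u-1}\ge\mu(z)/8$. □

### Proof of Lemma 9

After conditioning, the offers of all calls are fixed and their users' types remain i.i.d. A survey arm is displayed only if its position is $S$. Survey arms therefore cost $O(\ell\log^3n/n)=O(\log^3n)$.

*Time spent on each call.* Call $m'$ lies wholly after the starting position when $S>2m'$. Condition on $S$ and on all types and actions in the batch. By Theorem 7, each capable user in such a call supplies an admitted surviving arm with probability at least $p/3$, independently of the others.

Now average over abilities. For any $h$ such calls, the probability that none supplies an admitted surviving arm is at most

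$$
\prod_{m'}\big(1-p\mu(x)/3\big)^{m'}\le e^{-2h}\le4^{-h},
$$

where $(x,p)$ denotes the offer of call $m'$ and we used $m'p\mu(x)\ge6$.

For $m\in\{8,16,\dots,n/4\}$, let $\mathcal E_m$ be the event that no call larger than $m$ supplies an admitted surviving arm. If $2^{h+1}m<S\le2^{h+2}m$ with $h\ge1$, then calls $2m,\dots,2^hm$ lie wholly after the starting position. Therefore

$$
\Pr[\mathcal E_m]\le\frac{4m}n+\sum_{h\ge1}\frac{2^{h+1}m}n\,4^{-h}=\frac{6m}n.
$$

A surviving arm never gives up the slot. So call $m$ is displayed only on $\mathcal E_m$, and the slot is empty only on $\mathcal E_8$. In expectation, call $m$ occupies at most $6m\ell/n\le Cm$ rounds, and $O(1)$ rounds are empty. In particular, the regret of call $m$ is at most $Cm$.

*Regret of each call.* Let $(x,\epsilon)$ be the chosen candidate. A display at angle $y$ loses at most

$$
\big[q^*-Q(x+\epsilon)\big]+\mathbb 1(y>x+\epsilon)\big[Q(x)-Q(y)\big].
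$$

The first bracket is nonnegative because $\mu(x)>0$. Its expected total is at most $Cm(q^*-Q(x+\epsilon))$.

For the second bracket, Theorem 7 gives $y\le x+w$. So $y\in(x+d_{i+1},x+d_i]$ for some $i$ with $d_i>\epsilon$. By Lemmas 1(a) and 6,

$$
\big[Q(x)-Q(y)\big]\,\mathbb E\tau_y\le C(i+1)\big(1+s(x)/d_i\big).
$$

A user can produce such an arm only if the angle of her ability is at most $x+d_i$. Every positive value of $\hat\mu$ is at least $\alpha_0/4$, and $d_i>\epsilon\ge r$. Thus (6) gives $\mu(x+d_i)\le8\hat\mu(x+3d_i)$.

Her arm is admitted with probability at most $p+1/n\le2p$, independently of its quality and votes. Sum over $i$ and over the $m$ users, and use $mp=6/\hat\mu(x)$. The second bracket contributes at most $C$ times the term subtracted in (5). The regret of the call is therefore also at most $CL_m$. □

### Proof of Lemma 10

By (6), $\hat\mu(x^*+\eta+2r)\ge\alpha/8$. So some $x\in\{z_0,\dots,z_U\}$ satisfies
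$$x^*\le x\le x^*+\eta+2r,\qquad \hat\mu(x)\ge\alpha/8\ge6/m.$$
Let $\epsilon$ be the least element of $\{r,2r,4r,\dots\}$ that is at least $\eta$. Then $\epsilon\le\max\{r,2\eta\}\le4$, so $(x,\epsilon)$ is a candidate. Its lottery probability satisfies $1/n\le p\le48/(m\alpha)$, which gives the stated bound on $w$.

Since $r\le Cn^{-1/2}\le C\eta$, both $x-x^*$ and $\epsilon$ are at most $C\eta$. Lemma 1(a) gives $q^*-Q(x+\epsilon)\le C\eta(\sigma+\eta)$. The function $s$ is 1-Lipschitz, so for every $d_i>\epsilon\ge\eta$,

$$
1+s(x)/d_i\le C(1+\sigma/d_i),\qquad \hat\mu(x+3d_i)\le\mu(x+3d_i)\le G(C_1d_i),
$$

provided $C_1$ is large enough. Substituting these bounds into $L_m\le mq^*-V_m(x,\epsilon)$ proves (7). □

### Proof of Theorem 12

In this proof constants may depend on $\mathcal P$, and $\asymp$ denotes equality up to constant factors. The tail assumption forces $q^*>0$. By Lemma 1(a), $G(d)\asymp d^\gamma$ on $(0,2]$, where $\gamma=2\beta$ if $q^*=1$ and $\gamma=\beta$ otherwise. The upper bound $G(d)\le Cd^\gamma$ holds for all $d>0$.

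We define targets $\eta_k$ and put $W_k=(kG(\eta_k))^{-1/2}$.

- If $q^*=1$, let $g=\beta^2+\beta+1$ and $\eta_k=k^{-(\beta+1)/(2g)}$. Then $\sigma=0$, $kG(\eta_k)\asymp k^{1/g}$, and $W_k\asymp k^{-1/(2g)}$.
- If $q^*<1$ and $\beta>1$, let $g=\beta^2+\beta+2$ and $\eta_k=k^{-(\beta+1)/g}$. Then $\sigma>0$, $kG(\eta_k)\asymp k^{2/g}$, and $W_k\asymp k^{-1/g}$.

In both cases $k^{-1/2}\le\eta_k\le1$ and $\eta_k=o(W_k)$. Substitution gives

$$
k\eta_k(\sigma+\eta_k)\ \asymp\ \Big(1+\frac\sigma{W_k}\Big)\frac{W_k^\gamma}{G(\eta_k)}\ \asymp\ k^\rho. \tag{9}
$$

*Upper bound.* For $16\le m\le n$, we have $\alpha_0\le C\log^2n/n\le C\log^2m/m$. Since $mG(\eta_m)$ grows polynomially, Lemma 10 applies with $\eta=\eta_m$ for all $m$ above a constant. It gives $w\le C_1W_m$. Whenever $\sigma>0$ we have $\gamma>1$, so the sum in (7) is at most

$$
C\sum_{i\ge0}(i+1)\big(d_i^\gamma+\sigma d_i^{\gamma-1}\big)\le C\big(W_m^\gamma+\sigma W_m^{\gamma-1}\big).
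$$

By (9), $\min\{m,L_m\}\le Cm^\rho$ for every call, whenever (6) holds. The sums over calls and epochs are geometric. Lemmas 8 and 9 therefore give regret $O(T^\rho+\log^4T)=O(T^\rho)$.

*Lower bound.* If $\epsilon\ge\eta_T$, the first term of $\Phi(T,\epsilon)$ is $\Omega(T^\rho)$ by (9). The second term is nonincreasing in $\epsilon$. For $\epsilon\le\eta_T$ and large $T$, it is therefore at least

$$
\Big(1+\frac\sigma{W_T}\Big)\frac{G(W_T)-G(\eta_T)}{G(\eta_T)}=\Omega(T^\rho).
$$

Thus $\Phi_T^*=\Omega(T^\rho)$. We have $\rho>0$, and $\rho>1/2$ whenever $\sigma>0$. So $1+\sigma\sqrt T=o(T^\rho)$, and Theorem 5 gives $\mathsf{OPT}_T=\Omega(T^\rho)$.

*The other benchmark.* The highest of $t$ abilities falls short of $q^*$ in expectation by at most $\int_0^{q^*}e^{-t\delta^\beta/C}\,d\delta=O(t^{-1/\beta})$. Splitting the users into $K$ groups gives the same order for the $K$ highest. The two benchmarks therefore differ by $O(\log T+T^{1-1/\beta})$. This is $o(T^\rho)$, because $1-\rho=(\beta+1)/g<1/\beta$. □
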